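# FINDING PLANTED PARTITIONS WITH FEW QUERIES IN RANDOM GRAPHS WITH GENERAL DEGREE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan and Lanka showed how to recover a planted partition from a sparse random graph with a given expected degree sequence. We ask how much of the graph has to be read. Consider a planted bisection with bias $\theta$, branching rate $\rho$, and power law exponent $\beta>3$. We prove that $n^{1-\Omega(1)}$ queries suffice to detect the partition, or to guess better than chance whether two given vertices are in the same class, if and only if $\rho\,\theta^{4(\beta-2)/(\beta-1)}>1$. Thus there is a second threshold above the Kesten–Stigum threshold $\rho\theta^2=1$, and a heavier tail lowers it. We also determine the exact exponent of the query complexity of detection. For bounded expected degrees, including the ordinary block model, the threshold is $\rho\theta^4=1$, and above it both tasks take $n^{\ln\rho/(2\ln(\rho\theta^2))+o(1)}$ queries. The lower bounds hold for all adaptive algorithms.

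**Key words.** random graphs, partitioning, sublinear algorithms, query complexity

**AMS subject classifications.** 05C80, 68W20

## 1. Introduction.

Coja-Oghlan and Lanka [5] gave an algorithm that recovers most of a planted partition in a random graph with bounded average degree and a heavily tailed degree distribution. The algorithm reads the entire graph. Vertices of large degree are an obstacle for it, and it suppresses them by dividing each entry of the adjacency matrix by two degrees.

Large networks can often be inspected only one adjacency list at a time. It is therefore natural to ask whether the partition can be found from a small part of the graph, and whether vertices of large degree then hurt or help. We answer both questions for the planted bisection with weights of finite variance. There is a range of parameters in which the whole graph reveals the partition but $n^{1-\Omega(1)}$ queries do not. Vertices of large degree shrink this range, and it disappears as the power law exponent decreases to 3.

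### 1.1. The random graph model and the main result.

Fix $d>0$, $0<\theta<1$, and a random variable $W$ with the following properties.

- **C1.** $\mathbf E W=1$, and $W\ge w_0$ for some constant $w_0>0$.
- **C2.** Either $x^{\beta-1}\Pr[W>x]$ has a finite positive limit for some $\beta>3$, or $W$ is bounded. In the second case we write $\beta=\infty$.

Each vertex $v\in V=\{1,\dots,n\}$ receives a weight $w_v$ distributed as $W$ and a uniform label $\sigma_v\in\{\pm1\}$, all independently. Let $p_{uv}=dw_uw_v/n$. Distinct vertices $u,v$ are joined independently with probability
$$\min\{1,(1+\theta\sigma_u\sigma_v)p_{uv}\}.$$
Apart from loops and a common rescaling of the weights, this is the model of [5] with $\Phi=\left(\begin{smallmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{smallmatrix}\right)$. We denote its law by $\mathbf P_\theta$. The law $\mathbf P_0$ is the model of Chung and Lu [4].

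A *query* asks for the degree of a vertex, for its $i$th neighbor in increasing order, or whether two vertices are adjacent. Algorithms may be randomized and adaptive. They know $n,d,\theta$ and the law of $W$, but not the weights or the labels. We consider two tasks.

- **Test.** Accept or reject the graph. The *advantage* is $\mathbf P_\theta[\text{accept}]-\mathbf P_0[\text{accept}]$.
- **Compare.** Output a guess $\tau\in\{\pm1\}$ for $\sigma_1\sigma_2$. The *advantage* is $\mathbf E_\theta[\tau\sigma_1\sigma_2]$.

Let $\rho=d\,\mathbf EW^2$, and assume throughout that $\rho\theta^2>1$. Put
$$\gamma=\frac{\ln(\rho\theta^2)}{\ln\rho}\in(0,1),\qquad
\alpha=\max\left\{\frac{\beta-2}{2+2(\beta-3)\gamma},\ \frac{\beta-3+2\gamma}{2(\beta-1)\gamma}\right\},$$
with $\alpha=1/(2\gamma)$ if $\beta=\infty$. In all cases $\alpha>1/2$.

**THEOREM 1.** *Let $\varepsilon>0$.*

1. *Every algorithm that makes at most $n^{\min\{\alpha,1\}-\varepsilon}$ queries has advantage $o(1)$ in both tasks.*
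2. *If $\alpha<1$, then $n^{\alpha+\varepsilon}$ queries suffice for Test with advantage $1-o(1)$. If also $\beta=\infty$, they suffice for Compare with advantage $\Omega(1)$.*
3. *If $\alpha<1$, then $n^{1-\Omega(1)}$ queries suffice for Compare with advantage $\Omega(1)$.*

The inequality $\alpha<1$ is equivalent to $2(\beta-2)\gamma>\beta-3$. This gives the threshold.

**COROLLARY 2.** *Either task can be solved with advantage $\Omega(1)$ using $n^{1-\Omega(1)}$ queries if and only if*
$$\rho\,\theta^{4(\beta-2)/(\beta-1)}>1 .$$
*For $\beta=\infty$ the condition is $\rho\theta^4>1$.*

The bisection example in [5, section 2] has $\theta=1/3$, so its Kesten–Stigum threshold is $\rho=9$. The threshold of Corollary 2 is $\rho=81$ for bounded weights and $\rho\approx18.7$ for $\beta=4$. At $\rho=729$ the respective exponents are $\alpha=3/4$ and $\alpha=3/5$.

Isolated vertices prevent advantage $1-o(1)$ in Compare. For finite $\beta$ we determine the threshold of Compare but not its exponent. We do not treat $\beta\le3$, where $\rho=\infty$.

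### 1.2. Related work.

When the whole graph is available, the threshold is the Kesten–Stigum bound $\rho\theta^2=1$ [13]. For constant weights this is due to Mossel, Neeman, and Sly [15, 16] and Massoulié [14]. Gulikers, Lelarge, and Massoulié [11, 12] extended it to variable weights under tail assumptions.

Sublinear algorithms for cluster structure descend from the collision test of Goldreich and Ron [10]; see [3, 6, 9]. The closest work is that of Chiplunkar, Kapralov, Khanna, Mousavifar, and Peres [3]. For well-connected clusters of small outer conductance $\varphi$, they give a tester with $n^{1/2+O(\varphi)}$ queries. They also prove a lower bound of $n^{1/2+\Omega(\varphi)}$ by means of noisy parities on a random graph. These bounds leave the constant in the exponent undetermined. Exact recovery of all labels under a query budget, which takes linearly many queries, is studied in [1].

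Our algorithms combine collision counting with the martingale of [13]. Our lower bound starts from the relation between likelihood ratios and cycles used in [15]. The main difficulty is that an algorithm may find polynomially many cycles and use them to choose its next queries. The idea that adaptivity should cost only a logarithmic factor per variable, and can be handled by martingales, comes from work on the Fourier growth of decision trees [8, 17, 18]. Here even a constant factor per edge would change the exponent. Lemma 13 therefore confines the loss to the pairs outside a spanning forest.

To our knowledge, the new contributions are

- relative to [5, 11, 14, 16], a sharp threshold for finding the partition from a polynomially small part of the graph;
- relative to [3, 6, 9], matching exponents for adaptive algorithms, already for constant weights; and
- the exact effect of the degree distribution on this threshold and on the exponent of detection.

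### 1.3. Organization of the paper.

Section 2 lists the tools. Section 3 describes the algorithms and proves Theorem 1, except for the lower bound (Theorem 11), which occupies section 4.

## 2. Preliminaries and notation.

"W.h.p." means with probability $1-o(1)$, and $\tilde O$ hides powers of $\ln n$. The letter $c$ denotes positive constants that may change from line to line. We ignore rounding where it is immaterial.

For $S,T\subseteq V$ let $w(S)=\sum_{v\in S}w_v$ and $M(S)=\sum_{v\in S}\sigma_vw_v$. Let $e(S,T)$ be the number of adjacent ordered pairs in $S\times T$. Put $a=\beta-2$ and
$$x_q=\min\{q^{1/a},n^{1/(a+1)}\},$$
with $x_q=1$ if $\beta=\infty$. Then $q=n^\alpha$ is the unique solution of
$$q^\gamma x_q^{1-\gamma}=\sqrt n. \tag{1}$$

We use the following elementary facts without comment. W.h.p. we have $\frac dn\sum_vw_v^2\sim\rho$ and $\max_vw_v\le n^{1/(a+1)}\ln n$, so that $\max p_{uv}=o(1)$. W.h.p. every $v$ has degree $O(w_v\ln n)$. For a fixed set $S$, w.h.p. $w(S)-|S|$ and $M(S)$ are $\tilde O(\sqrt{|S|})$, and $\sum_{v\in S}w_v^2=\tilde O(|S|)$.

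**FACT 3** (Bernstein's inequality; see [19]). *Let $X_i$ be independent centered symmetric $k\times k$ matrices of norm at most $b$, and let $v=\|\sum_i\mathbf EX_i^2\|$. Then $\Pr[\|\sum_iX_i\|\ge t]\le2k\exp(-t^2/(2v+2bt/3))$.*

**FACT 4** ([2] and Doob's inequality). *If $(N_t)$ is a martingale with $N_0=0$ and $r\ge2$, then $\|\max_t|N_t|\|_r\le r\,\|(\sum_t(N_t-N_{t-1})^2)^{1/2}\|_r$.*

**FACT 5.** *Let $X=\sum_tX_t$ be a finite sum of nonnegative adapted variables, with compensator $C=\sum_t\mathbf E[X_t\mid\mathcal F_{t-1}]$. Then $\Pr[X\ge x,\,C\le y]\le y/x$. If all $X_t\in\{0,1\}$, this probability is also at most $\mathrm e^y2^{-x}$.*

To see Fact 5, stop just before the compensator exceeds $y$, and apply Markov's inequality to the sum or to the supermartingale $2^X\mathrm e^{-C}$.

## 3. The algorithms.

### 3.1. Background: Biased sets.

This subsection is motivation only. A breadth first search from a vertex of weight $x$ reaches, at depth $\ell$, a layer $A$ with $w(A)\approx x\rho^\ell=:q$ and $|M(A)|\approx x(\rho\theta)^\ell$. The partition adds about $M(A)^2/n$ edges inside $A$, while the standard deviation of the edge count is about $q/\sqrt n$. The surplus is visible once $M(A)^2/q=q^\gamma x^{1-\gamma}$ exceeds $\sqrt n$. The largest weight that $q$ queries can locate is about $x_q$. This explains (1).

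### 3.2. Description of the algorithms.

The algorithms use a budget $q=n^{\alpha'}$ with $1/2<\alpha'<1$, a scale $x$, and small constants $\delta,\eta>0$. The first $\lceil\ln n\rceil$ vertices are called *spare*. Let $R$ consist of the next $q$ vertices, $V_0$ of the last $\delta n$ vertices, and $U$ of all remaining ones. Fix $R_0\subseteq V_0$ of size $q$.

A vertex of $U$ is *light* if it has no neighbor in $V_0$. It is a *hub* if it has between $\delta dx$ and $2\delta dx$ neighbors in $V_0$, at least one of them in $R_0$. Hubs are used only if $\beta<\infty$. Lightness can be checked with two queries. All hubs can be listed with $\tilde O(q)$ queries, by reading the lists of $R_0$ and using binary search. Let
$$\rho_*=(1-\delta)\,d\,\mathbf E[W^2\mathrm e^{-\delta dW}],\qquad \gamma_*=\ln(\rho_*\theta^2)/\ln\rho_*.$$
These tend to $\rho$ and $\gamma$ as $\delta\to0$, so we may assume $\rho_*\theta^2>1$.

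To *grow a tree of depth $\ell$* from a spare vertex or hub $r$, start with the layer $\{r\}$. Then, $\ell$ times, form the next layer from all light neighbors of the current layer that no tree has used so far. Call the last layer $A_r$. Finally, define
$$\Gamma(A,B)=\frac nd\left(e(A,B)-\frac{e(A,R)\,e(B,R)}{e(R,R)}\right).$$

**ALGORITHM 6** (Test).

1. Choose $\alpha<\alpha'<\min\{1,\alpha+\varepsilon\}$. Let $x=x_qn^{-\eta}$ if $\beta<\infty$ and $x=1$ otherwise. Using (1), take $\delta,\eta$ so small that $q^{\gamma_*}x^{1-\gamma_*}\ge n^{1/2+2\eta}$, and $x\ge n^\eta$ if $\beta<\infty$.
2. Choose $\ell$ with $x\rho_*^\ell=\Theta(q)$. Grow a tree of depth $\ell$ from one hub if $\beta<\infty$, and from every spare vertex otherwise.
3. Accept if $\Gamma(A_r,A_r)\ge qn^{1/2+\eta}$ for some root $r$.

**ALGORITHM 7** (Compare).

1. If $\beta=\infty$, use the parameters of Algorithm 6. Otherwise choose $\delta$ with $2a\gamma_*>a-1$, then a small $\eta$, and put $q=n^{1-\eta^2}$ and $x=n^\eta$.
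2. Choose $\ell_0$ with $\rho_*^{\ell_0}=\Theta(q)$. Grow trees of depth $\ell_0$ from vertices 1 and 2.
3. If $\beta=\infty$, put $T=\Gamma(A_1,A_2)/(\theta(\rho_*\theta)^{2\ell_0})$ and go to step 6.
4. Let $k$ be the number of hubs. Choose $\ell$ with $kx\rho_*^\ell=\Theta(q)$, and grow a tree of depth $\ell$ from each hub. Compute an eigenvector for the second largest eigenvalue of the $k\times k$ matrix $(e(A_h,A_{h'}))$. Let $B$ be the union of the sets $A_h$ whose entry is positive.
5. Let $m$ be $(\rho_*\theta)^\ell/(2d)$ times the sum of the degrees of the hubs. Put $T=\Gamma(A_1,B)\Gamma(A_2,B)/(\theta m(\rho_*\theta)^{\ell_0})^2$.
6. Truncate $T$ to $[-C_0,C_0]$ for a large constant $C_0$. Output a random sign whose mean is the truncated value divided by $C_0$.

An algorithm that exhausts its allowance of queries stops with an arbitrary answer.

### 3.3. Proof of Theorem 1.

The following three lemmas are proved in sections 3.4 and 3.5.

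**LEMMA 8.** *W.h.p. the following hold.*

1. *Light vertices have weight at most $\ln^2n$. Summing over them, $\frac dn\sum w_v^2=\rho_*+O(n^{-c})$ and $\sum w_v^3=O(n)$.*
2. *If $\beta<\infty$, there is a hub, and every hub $h$ has weight $\Theta(x)$ and degree $(1+o(1))dw_h$. In Algorithm 7 we have $k=\Theta(nx^{-a-1})$ and $\sum_h\sigma_hw_h^j=o(kx^j)$ for $j=1,2$.*

**LEMMA 9.** *Grow trees one after another, with nonincreasing depths $\ell_r$ such that $\sum_rw_r\rho_*^{\ell_r}=\tilde O(q)$. Let $Y_r=M(A_r)/(\rho_*\theta)^{\ell_r}$. W.h.p. the following hold uniformly in $r$.*

1. *The trees have total weight $\tilde O(q)$. This is also true under $\mathbf P_0$.*
2. *If $r$ is a hub, then $w(A_r)\sim w_r\rho_*^{\ell_r}$ and $Y_r\sim\sigma_rw_r$.*
3. *$Y_r=\sigma_rw_r+N_r+o(w_r)$, where $N_r$ has mean zero and variance $O(w_r)$ given the weights, the labels of the roots, and the history before tree $r$.*

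**LEMMA 10.** *In each evaluation of $\Gamma$ by the algorithms, w.h.p.*
$$\Gamma(A,B)=\theta M(A)M(B)+\tilde O(q\sqrt n).$$
*Under $\mathbf P_0$ the same holds without the first term.*

**THEOREM 11.** *Let $q=n^{\alpha'}$ with $1/2<\alpha'<\min\{\alpha,1\}$. Every algorithm with at most $q$ queries has advantage $o(1)$ in both tasks.*

*Proof of Theorem 1.* Item 1 follows from Theorem 11. By Lemma 9, both algorithms use $\tilde O(q)$ queries w.h.p.

Consider Algorithm 6. Under $\mathbf P_0$ it rejects w.h.p., by Lemma 10. Under $\mathbf P_\theta$, w.h.p. some root has $|Y_r|=\Omega(x)$. For a hub this is item 2 of Lemma 9. For bounded weights, item 3 and the Paley–Zygmund inequality give each of the $\lceil\ln n\rceil$ roots a conditional chance $\Omega(1)$. For such a root,
$$M(A_r)^2=\Omega\big(x^2(\rho_*\theta)^{2\ell}\big)=\Omega\big(q\cdot q^{\gamma_*}x^{1-\gamma_*}\big)=\Omega(qn^{1/2+2\eta}),$$
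and so the algorithm accepts.

For Algorithm 7 we claim that $T-Y_1Y_2\to0$ in probability. If $\beta=\infty$, this follows from Lemma 10, since $(\rho_*\theta)^{2\ell_0}=\Omega(qn^{1/2+2\eta})$.

Let $\beta<\infty$. Then $\rho_*^\ell=\Theta(x^an^{-\eta^2})$, so $1\ll\ell\le\ell_0$. Put $s=x\rho_*^\ell$ and $\nu=x(\rho_*\theta^2)^\ell=o(s)$. For small $\eta$,
$$k\nu^2/n=\Theta\big(x^{1-a+2a\gamma_*}n^{-2\gamma_*\eta^2}\big)\ge n^c,\qquad q^{\gamma_*}k\nu\ge n^{1+c}. \tag{2}$$
The vectors $\mathbf w=(w(A_h))_h$ and $\mathbf m=(M(A_h))_h$ have entries of absolute value $\Theta(s)$ and $\Theta(\sqrt{s\nu})$, respectively. They are asymptotically orthogonal, by Lemmas 8 and 9.

The construction of the trees does not depend on edges between last layers. Hence the matrix in step 4 has conditional mean $\frac dn(\mathbf w\mathbf w^t+\theta\mathbf m\mathbf m^t)$, up to a diagonal matrix of norm $o(1)$. The two nonzero eigenvalues of this rank two matrix have orders $ks^2/n$ and $ks\nu/n$. The unit eigenvector of the smaller one is within $o(1)$ of $\pm\mathbf m/\|\mathbf m\|$.

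By Fact 3, the deviation from the mean has norm $\tilde O(s\sqrt{k/n})$, which is $o(ks\nu/n)$ by (2). A symmetric perturbation that is $o(1)$ times the spectral gap moves a unit eigenvector by $o(1)$ [7]. So, up to a global sign, all but $o(k)$ entries have the sign $\sigma_h$. Therefore $|M(B)|\sim m=\Theta(\sqrt{qk\nu})$. By (2), the error in Lemma 10 is $o(m(\rho_*\theta)^{\ell_0})$. Since $Y_1,Y_2$ are bounded in probability, the claim follows.

Finally, let $T'=(\sigma_1w_1+N_1)(\sigma_2w_2+N_2)$. Then $T-T'\to0$ in probability, $\mathbf E[\sigma_1\sigma_2T']=1$, and $\mathbf ET'^2=O(1)$. Truncation at $C_0\ge2\mathbf ET'^2$ lowers the first expectation by at most $1/2$. The advantage is thus at least $1/(2C_0)-o(1)$. ∎

### 3.4. Proof of Lemmas 8 and 10.

Condition on the weights and labels in $V_0$. The vertices of $U$ then behave independently. A vertex of weight $w\le\sqrt n$ expects $\delta dw(1+O(n^{-c}))$ neighbors in $V_0$ and $(1+o(1))dwq/n$ in $R_0$. It is light with probability at most $\mathrm e^{-\delta dw/2}$, and with probability $\mathrm e^{-\delta dw}(1+O(n^{-c}))$ if $w\le\ln^2n$. Item 1 of Lemma 8 follows from Fact 3.

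By Fact 3 again, all hubs have the stated degrees and have weights in $[(1-o(1))x,(2+o(1))x]$. Their number is $\Theta(nx^{-a-1}\min\{1,qx/n\})\ge n^c$. In Algorithm 7 we have $qx/n\ge n^c$. So, with $o(k)$ exceptions, the hubs are the vertices of $U$ with weight in $[x,2x]$. These have independent uniform labels, which gives item 2.

For Lemma 10, condition on all weights and labels and on the construction of $A$ and $B$. The pairs counted in $\Gamma(A,B)$ played no role in this construction. All three sets $A,B,R$ have weight $\tilde O(q)$ and sum of squared weights $\tilde O(q)$. By Fact 3, each of the four counts satisfies
$$\tfrac nd\,e(S,S')=w(S)w(S')+\theta M(S)M(S')+\tilde O(q\sqrt n)$$
with probability $1-n^{-\omega(1)}$. If $S'=R$, the middle term is absorbed by the error, because $M(R)=\tilde O(\sqrt q)$. Substituting and using $w(R)\sim q\ge n^{1/2+c}$ proves the lemma. ∎

### 3.5. Proof of Lemma 9.

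Expose all weights, the edges between $V_0$ and $U$, and the labels of the vertices that are not light. Expose the label of a light vertex when it joins a tree.

Let $A$ be the current layer, at depth $i$ in tree $r$, and let $E$ be the union of the layers whose successors have already been formed. We show inductively that
$$w(A)\le w_r\rho_*^i\ln^5n,\qquad |M(A)|\le w_r(\rho_*\theta)^i\ln^5n. \tag{3}$$

An unused light vertex $v$ is known only to have no neighbor in $V_0\cup E$. Given $\sigma_v$, this has probability
$$\exp\Big(-\frac{dw_v}n\big(w(V_0\cup E)+\theta\sigma_vM(V_0\cup E)\big)+\tilde O(1/n)\Big).$$
So the unused labels are independent, with means $\tilde O(b)$, where $b=(|M(E)|+\sqrt n)/n$. By (3), the ordering of the depths, and $\theta^{-2}<\rho_*$,
$$\theta^{-\ell_r}b=\tilde O\big(q/n+\sqrt{q/n}\big)=O(n^{-c}). \tag{4}$$

Given $\sigma_v=\pm1$, the vertex joins the next layer $A'$ with probability
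$$f_\pm=1-\exp\Big(-\frac{dw_v}n\big(w(A)\pm\theta M(A)\big)+\tilde O(w(A)n^{-3/2})\Big).$$
Consequently,
$$\frac{f_++f_-}2=(1+O(n^{-c}))\frac{dw_v}nw(A),$$
$$\frac{f_+-f_-}2=(1+O(n^{-c}))\frac{dw_v}n\theta M(A)+\tilde O(w(A)n^{-3/2}).$$
The used light vertices contribute only $\tilde O(q)$ to $\sum w_v^2$. Summing over $v$, we obtain the conditional means
$$\mathbf E\,w(A')=(1+O(n^{-c}))\rho_*w(A),$$
$$\mathbf E\,M(A')=(1+O(n^{-c}))\rho_*\theta M(A)+\tilde O(b\,w(A)).$$
Both variables are sums of independent terms bounded by $\ln^2n$, and both have variance $O(w(A))$. With probability $1-n^{-\omega(1)}$ they are within $\sqrt{w(A)}\ln n+\ln^4n$ of their means.

Now follow $w(A)/\rho_*^i$ and $M(A)/(\rho_*\theta)^i$ through the $O(\ln n)$ layers. By (3) and (4), their total drift is $O(w_rn^{-c})$. Since $\rho_*\theta^2>1$, their deviations add up to $O(\sqrt{w_r}\ln^4n)$. This proves (3) and items 1 and 2. The estimates for $w(A)$ also apply under $\mathbf P_0$.

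Let $N_r$ be the sum of the centered increments of $M(A)/(\rho_*\theta)^i$, stopped if one of the preceding bounds fails. The $i$th layer has expected weight $O(w_r\rho_*^i)$ before stopping. Hence $N_r$ has variance $O(w_r\sum_i(\rho_*\theta^2)^{-i})=O(w_r)$, which is item 3. ∎

## 4. Proof of Theorem 11.

In this section probabilities refer to $\mathbf P_0$ unless stated otherwise. By fixing its random bits, we may assume that the algorithm is deterministic.

### 4.1. Outline of the proof.

An *exploration* maintains a set of *seen* vertices. Initially 1 and 2 are seen, and they are *roots*. There are two kinds of moves.

- Declare an unseen vertex a root. It becomes seen.
- *Expand* a seen vertex $u$ that has not been expanded. This examines, one per *step*, the pairs $uv$ with $v\ne u$ not yet expanded. If $uv$ is an edge and $v$ is unseen, the step *discovers* $v$: it becomes seen and a child of $u$, and $uv$ is a *tree edge*. If $uv$ is an edge and $v$ is seen, it is a *closing edge*.

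Moves may depend on the weights and on all earlier outcomes. No pair is examined twice.

Let $D_i(z)$ be the set of descendants of $z$ at distance $i$ in the final forest. Let $Q(v)$ be the total weight seen just after $v$ is expanded, or at the end if $v$ is never expanded. The exploration is *tame* if there are constants $\lambda_0\in(\theta^2,1)$ and $\kappa>0$ such that w.h.p.
$$\lambda_0^{2i}\,w(D_i(z))\,Q(v)\le n^{1-\kappa}\qquad\text{for all $z$, all $i\ge0$, and all }v\in D_i(z). \tag{5}$$

**LEMMA 12.** *For every algorithm as in Theorem 11 there is a tame exploration that determines the answers to all its queries.*

Fix weights with $\max p_e\le1/2$. Let $I_e$ indicate that $e$ is an edge, and put $\xi_e=(I_e-p_e)/(1-p_e)$. For $S\subseteq V$ write $\sigma_S=\prod_{v\in S}\sigma_v$, and average over uniform labels to define
$$L_S=\mathbf E_\sigma\Big[\sigma_S\prod_{e\text{ examined}}(1+\theta\sigma_e\xi_e)\Big].$$
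Then $L_\emptyset$ is the likelihood ratio of the outcomes under $\mathbf P_\theta$ and $\mathbf P_0$.

Fix $\lambda\in(\theta^2,\lambda_0)$ and put $K=\ln^5n$. An examined pair $e$ has *value* $\lambda$ if it is a tree edge, $K^3$ if it is a closing edge, and $K^3p_e$ if it is not an edge. The value of a set of pairs is the product of their values. In the graph of all examined pairs, let $\mathcal C$ be the total value of the cycles and $\mathcal P$ that of the paths from 1 to 2.

**LEMMA 13.** *Uniformly over explorations and over such weights, and with $0/0=0$,*
$$\mathbf E\frac{|L_\emptyset-1|}{\sqrt{\mathrm e^{\mathcal C}-1}}=O(1),\qquad \mathbf E\frac{|L_{\{1,2\}}|}{\sqrt{\mathcal P\mathrm e^{\mathcal C}}}=O(1).$$

**LEMMA 14.** *For a tame exploration, $\mathcal C$ and $\mathcal P$ tend to $0$ in probability.*

*Proof of Theorem 11.* Weights with $\max p_e>1/2$ contribute $o(1)$ to the advantage, and we discard them. By the three lemmas, $L_\emptyset\to1$ and $L_{\{1,2\}}\to0$ in probability. Since $\mathbf EL_\emptyset=1$ and $|L_{\{1,2\}}|\le L_\emptyset$, both limits hold in $L^1$. The advantages in Test and Compare are at most $\mathbf E|L_\emptyset-1|$ and $\mathbf E|L_{\{1,2\}}|$, respectively. ∎

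### 4.2. Proof of Lemma 13: Adaptive queries.

Let $e_t$ be the pair examined in step $t$, and abbreviate $I_t,p_t,\xi_t$ accordingly. Let $L_S(t)$ be defined using the first $t$ steps only. Then $L_S(0)=\mathbf 1\{S=\emptyset\}$ and
$$L_S(t)=L_S(t-1)+\theta\xi_tL_{S\triangle e_t}(t-1),$$
so $L_S(t)$ is a martingale. Put $\Lambda_S(0)=\mathbf 1\{S=\emptyset\}$ and
$$\Lambda_S(t)=\begin{cases}K\Lambda_S(t-1)+\lambda\Lambda_{S\triangle e_t}(t-1)&\text{if step $t$ discovers a vertex of }S,\\ \Lambda_S(t-1)+K(I_t+p_t)\Lambda_{S\triangle e_t}(t-1)&\text{otherwise.}\end{cases} \tag{6}$$
By induction, $\Lambda_S(t)=0$ implies $L_S(t)=0$. Let $r=\ln^2n$ and
$$Z_S=\max_t\frac{|L_S(t)|}{\sqrt{\Lambda_S(t)}},\qquad Z_S^*=\max_eZ_{S\triangle e},\qquad \zeta=\max_S\|Z_S\|_r<\infty.$$
The $L^r$-norm of a maximum of $N$ variables is at most $N^{1/r}$ times the largest of their norms. Thus $\|Z_S^*\|_r\le(1+o(1))\zeta$. We shall prove $\zeta=O(1)$.

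*A self-normalized bound.* Fix $S$. Put $b_j=\Lambda_{S\triangle e_j}(j-1)$ and $B(s,t)=\sum_{s<j\le t}(I_j+p_j)b_j$. We claim that
$$G_S:=\max_{s<t}\frac{|L_S(t)-L_S(s)|}{\sqrt{B(s,t)}}\quad\text{satisfies}\quad\|G_S\|_r=O(r\zeta). \tag{7}$$
The $j$th increment of $L_S$ is at most $|\xi_j|Z_S^*\sqrt{b_j}$ in absolute value. Fix $s$ and an integer power $y$ of 2. Retain the increments with $j>s$ for which
$$b_j\le y\quad\text{and}\quad B(s,j-1)+p_jb_j\le y.$$
This rule is predictable, so the retained increments form a martingale. Considering the last retained index shows that their terms $(I_j+p_j)b_j$ sum to at most $2y$. As $\xi_j^2\le2(I_j+p_j)$, the square function is at most $2\sqrt y\,Z_S^*$. By Fact 4, the maximal absolute value of this martingale has $L^r$-norm $O(r\zeta\sqrt y)$.

Suppose $B(s,t)\le y$. Every omitted index in $(s,t]$ then has $b_j>y$ and $I_j=0$. The omitted increments therefore total at most
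$$2Z_S^*\sum p_j\sqrt{b_j}\le2Z_S^*y^{-1/2}\sum p_jb_j\le2\sqrt y\,Z_S^*.$$
The positive values of $B$ lie between $n^{-O(n^2)}$ and $n^{O(n^2)}$. So at most $n^5$ pairs $(s,y)$ are needed to have $y/2<B(s,t)\le y$ in every case. Since $n^{5/r}=O(1)$, (7) follows.

*Closing the recursion.* Given $t$, let $s\le t$ be the last step that discovers a vertex of $S$. By (6),
$$\Lambda_S(t)=K\Lambda_S(s-1)+\lambda\Lambda_{S\triangle e_s}(s-1)+KB(s,t),$$
whereas
$$|L_S(t)|\le|L_S(s-1)|+\theta|L_{S\triangle e_s}(s-1)|+|L_S(t)-L_S(s)|.$$
If there is no such step, we use $s=0$ and $L_S(0)=\sqrt{\Lambda_S(0)}$ instead. In both cases,
$$Z_S\le1+K^{-1/2}Z_S+\theta\lambda^{-1/2}Z_S^*+K^{-1/2}G_S.$$
As $r=o(\sqrt K)$, taking norms gives $\zeta\le1+(\theta\lambda^{-1/2}+o(1))\zeta$. Hence $\zeta=O(1)$. In particular, at the end of the exploration,
$$|L_{\{1,2\}}|\le Z_{\{1,2\}}\sqrt{\Lambda_{\{1,2\}}},\qquad |L_\emptyset-1|\le K^{-1/2}G_\emptyset\sqrt{\Lambda_\emptyset-1}, \tag{8}$$
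and both prefactors have expectation $O(1)$.

*Unfolding (6).* The final $\Lambda_S$ is a sum over the sets $F$ of examined pairs whose set of odd degree vertices is $S$. In the term of $F$, a closing edge contributes a factor of at most $2K$, and a nonedge $e$ contributes $Kp_e$.

Consider a step that discovers $v$ through $e$. If $F$ has no earlier pair at $v$, the step contributes $\lambda$ if $e\in F$ and 1 otherwise. If $F$ has an earlier pair at $v$, the step contributes at most $2K$, and we charge a factor $2K/\lambda$ to that pair. The pair is a nonedge, and $v$ was its only unseen end, so it is charged only once. Thus the term of $F$ is at most the value of $F$.

A graph with even degrees is an edge-disjoint union of cycles. If its odd degree vertices are 1 and 2, it is such a union together with a path from 1 to 2. Hence $\Lambda_\emptyset\le\mathrm e^{\mathcal C}$ and $\Lambda_{\{1,2\}}\le\mathcal P\mathrm e^{\mathcal C}$, and (8) gives the lemma. ∎

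### 4.3. Proof of Lemma 14: Paths and cycles.

Let $H$ be the graph of seen vertices, tree edges, and closing edges. Let $\Pi(u,v)$ be the total value of the paths from $u$ to $v$ in $H$, with $\Pi(u,u)=1$. Put
$$\chi(u)=\sum_v\Pi(u,v)w_v,\qquad\Psi=\sum_uw_u\chi(u).$$
The main task is to show that w.h.p.
$$\Psi+\chi(1)^2+\chi(2)^2=\tilde O(n^{1-\kappa}). \tag{9}$$
Write $\vartheta=\lambda/\lambda_0<1$ and $h=\lceil\sqrt{\ln n}\rceil$.

**4.3.1. Closing edges are sparse.** Fix $z$ and $i$. Consider the steps that examine two seen vertices, at least one of them in $D_i(z)$. A pair containing $v$ is examined no later than the expansion of $v$. By (5), the probabilities $p_e$ of these steps sum to at most
$$\frac dn\sum_{v\in D_i(z)}w_vQ(v)\le dn^{-\kappa}\lambda_0^{-2i}. \tag{10}$$
By Fact 5 and a union bound, w.h.p. for all $z,i$ the number of ends of closing edges in $D_i(z)$ is at most
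$$\Delta_i=20\lambda_0^{-2i}\ln n.$$

Call two closing edges *close* if each has an end in $\bigcup_{i\le h}D_i(z)$ for a common $z$. A *chain* is a sequence of distinct closing edges in which consecutive ones are close. The ends of an edge have at most $2(h+1)$ ancestors within distance $h$, themselves included. So w.h.p. each closing edge is close to at most $n^{o(1)}$ others. By (10), the number of later closing edges close to it has compensator at most $n^{-\kappa+o(1)}$.

Let $X_j$ count the chains of length $2^j$. Let $X_j'$ count their extensions by one edge that was found later than the whole chain. W.h.p. the compensator of $X_j'$ is at most $n^{-\kappa+o(1)}X_j$. In a chain of length $2^{j+1}$, the edge found last has at least $2^j$ edges on one side. Hence $X_{j+1}\le n^{o(1)}X_j'$ for fixed $j$.

Fact 5 and induction give $X_j\le n^{2-j\kappa/2}$ w.h.p. So w.h.p. there is no chain of length $J=2^{\lceil5/\kappa\rceil}$.

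**4.3.2. Proof of (9).** Let $\mu(z)=\sum_i\lambda^iw(D_i(z))$. Since $Q(v)$ is at least the total weight of $v$ and the vertices seen before it, $\sum_vw_v/Q(v)=O(\ln n)$. For fixed $i$ the sets $D_i(z)$ are disjoint. Thus (5) yields
$$\|\mu\|_2\le\sum_i\Big(\sum_z\lambda^{2i}w(D_i(z))^2\Big)^{1/2}\le\sum_i\vartheta^i\Big(n^{1-\kappa}\sum_v\frac{w_v}{Q(v)}\Big)^{1/2}=\tilde O(n^{(1-\kappa)/2}). \tag{11}$$

A path with $j$ closing edges splits into $j+1$ paths in the forest. Let $z_0,\dots,z_j$ be their topmost vertices. The $m$th closing edge leads from $D_{s_m}(z_{m-1})$ to $D_{t_m}(z_m)$ for some $s_m,t_m$. Call the portion from $z_0$ to $z_j$ the *spine*, and call $(s_m,t_m)_{m\le j}$ its *type*.

For a fixed type, at most $\prod_m\Delta_{s_m}$ spines have a given $z_0$. At most $\prod_m\Delta_{t_m}$ have a given $z_j$. By the Cauchy–Schwarz inequality, for nonnegative vectors $f,g$ the spines of this type satisfy
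$$\sum f(z_0)\,g(z_j)\cdot(\text{value of the spine})\le\|f\|_2\|g\|_2\prod_{m=1}^j\big(20K^3\vartheta^{s_m+t_m}\ln n\big).$$

Call $(s_m,t_m)$ *short* if both entries are at most $h$. The factor in the product sums to at most $K^4$ over short pairs, and to at most $K^4\vartheta^h$ over the others. By section 4.3.1, no spine has $J$ consecutive short pairs. The sum of the products over all types that occur is therefore at most
$$\sum_{m\ge0}(JK^{4J})^{m+1}(K^4\vartheta^h)^m=\tilde O(1).$$
Taking $f=g=\mu$ bounds $\Psi$. A path that starts at a root $u$ has $z_0=u$, so taking $f$ to be the indicator of $u$ and $g=\mu$ bounds $\chi(u)$. With (11), this proves (9).

**4.3.3. Completing the proof.** The last edge found on a cycle of $H$ is a closing edge. So the total value of the cycles of $H$, viewed as a process in time, has compensator at most
$$\sum_{u,v}K^3p_{uv}\Pi(u,v)=\tilde O(\Psi/n).$$
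Likewise, the total value of the paths from 1 to 2 in $H$ has compensator $\tilde O(\chi(1)\chi(2)/n)$. By (9) and Fact 5, both values tend to 0 in probability.

Every examined pair has a seen end. Hence every other cycle or path consists of paths in $H$, possibly trivial, separated by *jumps*. A jump is either one nonedge, or two nonedges through a vertex that is never seen. The jumps from $u$ to $v$ have total value at most
$$K^3p_{uv}+K^6\sum_yp_{uy}p_{yv}\le K^7w_uw_v/n.$$
These cycles and paths therefore contribute at most
$$\sum_{j\ge1}(K^7\Psi/n)^j\qquad\text{and}\qquad\frac{K^7\chi(1)\chi(2)}n\sum_{j\ge0}(K^7\Psi/n)^j,$$
respectively. Both are $o(1)$ by (9). ∎

### 4.4. Proof of Lemma 12.

If $\beta=\infty$, use $a=2$ in the tail estimates below, but keep $x_q=1$. Choose $\bar\rho>\rho$ and $\lambda_0>\theta^2$ so close to these values that $\bar\gamma=\ln(\bar\rho\lambda_0)/\ln\bar\rho$ lies in $(0,1)$ and
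$$q^{2\bar\gamma}x_q^{2-2\bar\gamma}\le n^{1-c}. \tag{12}$$
This is possible by (1). Note that $\lambda_0^{2i}=\bar\rho^{-i(2-2\bar\gamma)}$.

*The exploration.* Simulate the algorithm. Before a query about a vertex $u$ or a pair $uv$, declare $u$ a root if it is unseen, and expand it if this has not been done. This takes at most $q$ expansions.

Call the parameters *exceptional* if $\beta<\infty$, $\bar\gamma<1/2$, and $q\ge n^{a/(a+1)}$. In this case we precede the simulation by rounds $j=0,\dots,j_*=\lceil\log_{\bar\rho}q\rceil$. Round $j$ declares every unseen vertex of weight at least $y_j=(n/\bar\rho^j)^{1/a}$ a root. It then expands the vertices that are seen and unexpanded at that moment.

*Growth of neighborhoods.* W.h.p. the following holds for all $z$, all $x\ge w_z$, and all $i$. In the subgraph of vertices of weight at most $x$, the ball of radius $i$ about $z$ has weight
$$O(x\bar\rho^i\ln^2n). \tag{13}$$
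Indeed, suppose one layer has weight at most $t$, where $t\ge x\ln^2n$. The weight of the next layer is a sum of independent terms bounded by $x$, with mean at most $(\rho+o(1))t$. By Fact 3 it exceeds $\bar\rho t$ with probability $n^{-\omega(1)}$.

In the exceptional case, Markov's inequality shows that w.h.p. each round $j$ declares $\tilde O(ny_j^{-a-1})$ roots. They and their descendants have weights below $y_{j-1}$. Moreover, the balls of radius $j$ about 1 and 2 have expected weight $O(\rho^j)$. Together with (13), this shows that w.h.p.
$$\text{the weight seen after round $j$ is }\tilde O(\bar\rho^j)\quad\text{for all }j\le j_*. \tag{14}$$

*The total weight seen.* Put $\bar q=q\exp(\sqrt{\ln n})$. For the moment, stop before any expansion that would bring the expanded weight above $\bar q$. Expose the weight of a vertex only when it becomes seen.

An unseen vertex is known only to have no expanded neighbor and, in the exceptional case, to have weight below the current $y_j$. This event has probability $1-o(1)$. So the conditional law of its weight is at most twice the law of $W$.

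Disregard the roots declared in the preliminary rounds, since they are expanded there. As $\mathbf E[W;W\ge x]=O(x^{-a})$, the expected number of other seen vertices of weight at least $x$ is $O(\bar qx^{-a})$. By Markov's inequality over dyadic $x$, w.h.p. this number is $\tilde O(\bar qx^{-a})$ for all $x\ge w_0$. Any $q$ such vertices then have total weight
$$\tilde O(\bar q^{1/a}q^{1-1/a})=o(\bar q).$$
With (14), it follows that w.h.p. we never stop, and the total weight seen is at most $qn^{o(1)}$. In the nonexceptional case, all seen weights are also at most $x_qn^{o(1)}$.

*Verification of (5).* We omit factors $n^{o(1)}$, and use $\min\{A,B\}\le A^{1-s}B^s$ for $0\le s\le1$.

In the nonexceptional case, (13) bounds the left side of (5) by
$$\lambda_0^{2i}\min\{q,x_q\bar\rho^i\}\,q.$$
If $\bar\gamma\ge1/2$, take $s=2-2\bar\gamma$ and apply (12). If $\bar\gamma<1/2$, the bound is at most $x_qq$. This is at most $n^{1-c}$ because the parameters are not exceptional.

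In the exceptional case, let $j$ be the round in which $z$ is expanded, or $j_*+1$ if there is none. Put $x=\min\{y_{j-1},x_q\}\ge1$. The weights of $z$ and its descendants are at most $x$, and $\bar\rho^j=O(nx^{-a})$. The vertices of $D_i(z)$ are expanded in round $j+i$, provided $j+i\le j_*$. By (13) and (14), the left side of (5) is at most
$$\lambda_0^{2i}\cdot x\bar\rho^i\cdot\min\{q,nx^{-a}\bar\rho^i\}\le q^{2\bar\gamma}n^{1-2\bar\gamma}x^{1-a(1-2\bar\gamma)},$$
where we took $s=1-2\bar\gamma$. The right side is monotone in $x$. At $x=1$ it is $n(q/n)^{2\bar\gamma}\le n^{1-c}$. At $x=x_q=n^{1/(a+1)}$ it equals the left side of (12). This proves (5). ∎
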